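# Automatic Regularity along the Closed Loop of Nonconvex NMPC with Analytic Data and Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity updates and real-time iterations for nonlinear model predictive control are usually analysed under the hypothesis that the optimal control problem has a unique, nondegenerate minimizer. We show that the closed loop establishes this hypothesis by itself. We consider set-point stabilization without terminal conditions for analytic control-affine systems with stabilizable linearization. The stage cost is analytic, positive definite and quadratic in the input, and it confines trajectories of bounded cost to compact sets. Constraints enter only through barriers.

Fix a cost level and an arbitrarily short time $t_0$. Suppose that sampling is fast, the horizon is long, and disturbances and optimization errors are small. Then at every state visited after time $t_0$ the cost grows quadratically around a unique global minimizer, uniformly in the horizon and the sampling period. Neither convexity nor controllability is needed. Consequently, one initial global solve of fixed accuracy, followed after time $t_0$ by one Newton step per sample, tracks the global minimizer for all time. The result fails for $C^\infty$ data.

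## 1. Introduction

Nonlinear model predictive control (NMPC) generates a feedback by solving a finite horizon optimal control problem at each sampling instant. For long horizons, stability and performance can be guaranteed without terminal constraints or costs, see Jadbabaie and Hauser (2005) and Grüne and Rantzer (2008). An exact solution is rarely available in time, however. Fast schemes therefore prepare a solution for a predicted state and correct it when the measurement arrives. Examples are the sensitivity update of Zavala and Biegler (2009), the real-time iteration of Diehl et al. (2005), and their combinations, see Frey et al. (2024).

The theory of these schemes rests on regularity of the minimizer in the sense of Fiacco (1983), or on variants of it. Regularity is assumed either along the solution at hand or on a whole invariant set, see Liao-McPherson et al. (2020) and Zanelli et al. (2020). Horizon-independent sensitivity and regret estimates assume it uniformly, see Na and Anitescu (2020) and Lin et al. (2022). For NMPC without terminal conditions, Pannek and Gerdts (2012) derive a performance bound provided that Fiacco's conditions hold along the closed loop, see also Pannek et al. (2013). They point out that this is not known in advance. On a whole sublevel set of the value function it is generally false: behind an obstacle, for instance, two routes are equally good.

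We prove that the closed loop leaves such states within an arbitrarily short time $t_0$ and then keeps away from them. Our results concern the analytic set-point problems of Assumption 2.1, with fast sampling, a long horizon and small disturbances.

1. After time $t_0$, every nearly optimal closed loop visits only states with a unique, uniformly nondegenerate global minimizer (Theorem 3.5).
2. At these states the sensitivity update exists, and its loss against global reoptimization is of fourth order in the disturbance (Corollary 4.1).
3. A real-time iteration started from one nearly optimal plan tracks the global minimizer. If it starts from an approximate second order stationary plan that settles near the equilibrium, it tracks nondegenerate local minimizers (Theorem 4.3).

Near the equilibrium, such regularity is classical. The new statements cover the nonlinear transient, which may be arbitrarily large. Hard inequality constraints are not covered.

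The underlying principle goes back to Jacobi: a proper subarc of a minimizing extremal is unique and free of conjugate points. For control problems see Cannarsa and Sinestrari (2004) and Cannarsa and Frankowska (2013). The role of analyticity is known from sub-Riemannian geometry, see Agrachev et al. (2019) and Mietton and Rizzi (2020). These results concern exact extremals of one fixed problem. In NMPC the horizon recedes, the controls are piecewise constant, the solver is inexact and the state is disturbed. Our main tool is therefore a quantitative inequality (Proposition 3.2): two *approximately* stationary sampled plans with a common beginning are close over the whole horizon. Its proof uses a Bernstein inequality for analytic families of the type studied by Françoise and Yomdin (1997).

Section 2 introduces the setting and some uniform estimates. Section 3 proves regularity and stability for abstract updates. Section 4 treats sensitivity updates and real-time iterations. Section 5 gives examples, and Section 6 concludes.

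## 2. Setup and Preliminaries

On an open set $X\subset\mathbb R^{n_x}$ containing the origin, and for $u\in\mathbb R^{n_u}$, consider

$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad \ell(x,u)=\ell_0(x)+\ell_1(x)^\top u+\tfrac12u^\top R(x)u, \tag{1}$$

with $R$ symmetric. The following assumption holds throughout Sections 2–4.

**Assumption 2.1.**

1. The maps $f$ and $\ell$ are real analytic, $f(0,0)=0$, $\ell(0,0)=0$, and $\ell(x,u)\ge\gamma(|x|^2+|u|^2)$ for some $\gamma>0$.
2. There is a matrix $K$ such that $f_0'(0)+G(0)K$ is Hurwitz.
3. For each $b>0$, all trajectories of duration at least $1$ with $\int\ell\,dt\le b$ lie in one compact set $X_b\subset X$.

**Remark 2.2.** Condition 3 holds if $\min_u\ell$ has compact sublevel sets and $|\nabla\beta^\top f|\le C\ell$ for some $C^1$ function $\beta$ with compact sublevel sets. Indeed, the trajectory meets $\{\min_u\ell\le b\}$, and $\beta$ varies along it by at most $Cb$. This allows nonconvex state constraints with inverse square barriers, see Section 5. Inputs that are bounded or enter nonlinearly can be treated as states whose rates are penalized. Previewed disturbances generated by a stable linear system can be included as uncontrollable states.

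Let $h\in(0,1]$ be the sampling period and $T=Nh\ge1$ the horizon. Let $\mathcal U_N$ be the space of controls on $[0,T)$ that are constant on sampling intervals, with the $L^2$ norm $\|\cdot\|$. For an initial state $y$ put

$$J_N(y,u)=\int_0^T\ell(x,u)\,dt,\qquad V_N(y)=\inf_{u\in\mathcal U_N}J_N(y,u),$$

where $J_N=\infty$ if the solution does not exist in $X$. Clearly $V_N\le V_{N+1}$. For finite $N$, a finite infimum is attained by condition 3. We write $f_h$ and $\ell_h$ for the successor state and the cost of one sampling interval.

The disturbed closed loop is

$$y_{n+1}=f_h(x_n,u_n),\qquad x_{n+1}=y_{n+1}+d_n, \tag{2}$$

where $y_n$ is the predicted and $x_n$ the measured state. Like Pannek and Gerdts (2012), we first leave open how $u_n$ is produced. We measure its quality by the *update loss*

$$\varepsilon_n=\ell_h(x_n,u_n)+V_{N-1}(y_{n+1})-V_N(x_n)\ge0,$$

which vanishes for exact global reoptimization. Sequences are measured per unit time by $\|d\|_*=\sup_{t\ge0}\sum_{t\le nh\le t+1}|d_n|$. Thus persistent disturbances are allowed.

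To handle unstable systems we parametrize controls by

$$u=K\pi x+v,\qquad v\in\mathcal U_N,$$

where $\pi$ is the sample-and-hold operator. This change of variables does not alter the optimal control problem. Write $\Phi_N(y,v)=J_N(y,u)$. The symbols $\nabla$ and $\nabla^2$ refer to $v$.

A *plan* is a pair $(y,v)$ of finite cost. It is *$s$-optimal* if $\Phi_N(y,v)\le V_N(y)+s$. Its cost on $[t,T]$ is denoted by $\Theta(t)$. A *tail* is the plan that remains from some sampling instant on. Tails of $s$-optimal plans are $s$-optimal, and the gradient and Hessian of a tail are restrictions of those of the plan.

Constants $C,c>0$ may depend on the data and on the parameters fixed in a statement, but **never on $h$, $N$ or the plan**. We always take $h$ small enough for Lemma 2.3 to apply at the cost levels in use.

On $X_b$ we have $|f|\le C(|x|+|u|)$, hence $\big|\frac{d}{dt}|x|^2\big|\le C\ell$. Moreover $\|\pi x-x\|\le h\|\dot x\|$. For a plan of cost at most $b$ and an interval $I\ni t$ of length at most $2$, this gives

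$$|I|\,|x(t)|^2\le C\int_I\ell\,dt,\qquad |y|^2+\|x\|_{H^1}^2+\|u\|^2+\|v\|^2\le C\,\Phi_N(y,v). \tag{3}$$

**Lemma 2.3.** For each $b$ there are $h_1,\rho_1>0$ and $M\ge1$ such that the following holds for $h\le h_1$ and $1\le T\le\infty$. On the ball of radius $\rho_1$ around any plan of cost at most $b$, the trajectory $x\in H^1$ and the cost on any subinterval are well defined. Their derivatives of orders one to three with respect to $(y,v)$ are bounded by $M$.

**Proof:** Consider the map

$$(x,y,v)\mapsto\big(x(0)-y,\ \dot x-f(x,K\pi x+v)\big)\in\mathbb R^{n_x}\times L^2 .$$

Since $\|\xi\|_\infty\le2\|\xi\|_{H^1}$, all functions in an $H^1$ ball of fixed radius around the trajectory take values in a fixed compact subset of $X$. Now $f$ is affine and $\ell$ is quadratic in $u$, and the derivative of $\ell$ vanishes at the origin. By (3) and the Cauchy–Schwarz inequality, this map and the cost integrals therefore have uniformly bounded derivatives of each fixed order near the plan.

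Put $A(t)=f_x(x,u)+G(x)K$. This matrix differs from $f_0'(0)+G(0)K$ by at most $C(|x|+|u|)$, which is bounded in $L^2$. By Gronwall's lemma, its transition matrix satisfies

$$|\Psi(t,t')|\le C\exp\big(-2c(t-t')+C\sqrt{t-t'}\big)\le C'e^{-c(t-t')},\qquad t\ge t'. \tag{4}$$

Hence $\xi\mapsto(\xi(0),\dot\xi-A\xi)$ has a uniformly bounded inverse from $\mathbb R^{n_x}\times L^2$ to $H^1$. The derivative of our map with respect to $x$ differs from this operator by $O(h)$. For small $h$, the implicit function theorem applies with uniform constants. ∎

We note two consequences. First,

$$V_N(\bar y)\le V_N(y)+M|\bar y-y|\qquad\text{if } V_N(y)\le b,\ |\bar y-y|\le\rho_1. \tag{5}$$

Second, for small $s$, every $s$-optimal plan of cost at most $b$ satisfies

$$\|\nabla\Phi_N\|\le Cs^{1/2},\qquad \nabla^2\Phi_N\succeq-Cs^{1/3}. \tag{6}$$

This follows by Taylor expansion with steps of length $s^{1/2}$ and $\pm s^{1/3}$, respectively.

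**Lemma 2.4.** There are $\rho_0,c_0,\sigma>0$, and for each $b$ there are $C,\kappa>0$, with the following properties.

(a) The set $B_0=\{|y|\le\rho_0,\ \|v\|\le\rho_0\}$ contains all plans of cost at most $3\sigma$, and $\nabla^2\Phi_N\succeq c_0$ on $B_0$.

(b) An $s$-optimal plan of cost at most $b$ satisfies $\Theta(t)+|x(t)|^2\le C(s+e^{-2\kappa t}|y|^2)$.

(c) Let a plan have cost at most $b$ and $|x(T)|\le\rho_0$, and extend it by $v=0$ to any longer horizon. Its cost grows by at most $C|x(T)|^2$, and by at most $Ch|x(T)|^2$ for a single step. Its gradient norm grows by at most $C|x(T)|$. A bound $\nabla^2\Phi\succeq-\delta$ with $\delta\ge0$ becomes $\nabla^2\Phi\succeq-\delta-C|x(T)|$.

**Proof:** (a) We have $\Phi_N(0,0)=0$. By (3), $\Phi_N\ge c(|y|^2+\|v\|^2)$ wherever $\Phi_N\le1$. Thus the Hessian at zero is at least $2c$, and Lemma 2.3 gives the claim.

(b) Let $t\le T-1$ be a sampling instant. If $|x(t)|\le\rho_0$, comparison of the tail with $v=0$ gives $\Theta(t)\le s+C|x(t)|^2$. Otherwise the same bound follows from $\Theta(t)\le b$. With $t'=t+\lceil1/h\rceil h$, estimate (3) yields

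$$\Theta(t)-s\le C_1\big(\Theta(t)-\Theta(t')\big)$$

for some $C_1>1$. Hence $\Theta(t')-s\le(1-1/C_1)(\Theta(t)-s)$. Iteration and monotonicity give the bound on $\Theta$. The bound on $x$ follows from (3).

(c) The added cost is a nonnegative function of $x(T)$ and of the appended part of $v$, and it vanishes at zero. There its gradient is zero and its Hessian is positive semidefinite. The claims follow from Lemma 2.3 and the chain rule. For a single step, use that the appended state and control are bounded by $C|x(T)|$. ∎

## 3. Regularity and Stability

We begin with the only step that needs analyticity. Inequalities of this kind, and their derivation from the ideal of Taylor coefficients, are known, cf. Françoise and Yomdin (1997). We include a proof of the form that we use.

**Lemma 3.1.** Let $Z$ be a compact subset of a Euclidean space, let $\tau\ge1$, and let $D$ be real analytic near $[0,\tau]\times Z$. Then there are $C,\nu>0$ such that

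$$\max_{0\le t\le\tau}|D(t,z)|\le C\,t_0^{-\nu}\,\|D(\cdot,z)\|_{L^2(0,t_0)}\qquad\text{for all } z\in Z,\ t_0\in(0,1].$$

**Proof:** We may take $D$ scalar and, by compactness, work near one point $z_0$. Let $\mathcal O$ be the ring of analytic germs at $z_0$, with maximal ideal $\mathfrak m$. Since $\mathcal O$ is Noetherian, the ideal $\mathcal I$ generated by all $a_j=\partial_t^jD(0,\cdot)$ is generated by $a_0,\dots,a_k$ for some $k$.

Fix $i\in\mathbb N$. The class of $D(t,\cdot)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^i)$ depends analytically on $t$. All its derivatives vanish at $t=0$, so it vanishes on $[0,\tau]$. The Taylor polynomial of $D(t,\cdot)$ at $z_0$ of degree less than $i$ is therefore a combination of finitely many fixed elements of $\mathcal I+\mathfrak m^i$, with coefficients analytic in $t$.

In the ring $\mathcal O'$ of germs at any point $(t,z_0)$ we thus have $D\in\mathcal I\mathcal O'+\mathfrak m^i\mathcal O'$ for all $i$. Krull's intersection theorem gives $D\in\mathcal I\mathcal O'$. Locally, then, $D$ is a combination of $a_0(z),\dots,a_k(z)$ with analytic coefficients. Covering $[0,\tau]$ by finitely many neighbourhoods, we obtain for $z$ near $z_0$

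$$|D(t,z)|+|\partial_t^{k+1}D(t,z)|\le C\,m(z),\qquad m(z)=\sum_{j\le k}|a_j(z)| .$$

The Taylor polynomial of degree $k$ in $t$ has $L^2(0,t_0)$ norm at least $c\,t_0^{k+1/2}m(z)$. The remainder has norm at most $Ct_0^{k+3/2}m(z)$. This proves the claim for small $t_0$, and by monotonicity for all $t_0\le1$. ∎

The next result states that approximately stationary plans cannot branch.

**Proposition 3.2.** For $b,\tau\ge1$ there are $C_2,\nu>0$ with the following property. Let $t_0\in(0,1]$ and $\tau+2\le T<\infty$. Let $(y,v)$ and $(y,\tilde v)$ be plans of cost at most $b$, both with $\Theta(\tau)\le3\sigma$. If $v=\tilde v$ on $[0,t_0)$, then

$$\|v-\tilde v\|\le\Lambda\big(\|\nabla\Phi_N(y,v)\|+\|\nabla\Phi_N(y,\tilde v)\|+\sqrt h\big),\qquad\Lambda=C_2t_0^{-\nu}. \tag{7}$$

**Proof:** Denote the bracket in (7) by $\vartheta$. The left side is bounded by (3), so we may assume that $\vartheta$ is below a small constant.

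*Step 1: the control nearly minimizes the Hamiltonian.* Let $H=\ell+p^\top f$. Since $R\succeq2\gamma$, its minimizer in $u$ is the analytic function

$$U(x,p)=-R(x)^{-1}\big(\ell_1(x)+G(x)^\top p\big).$$

Along the first plan, with $A$ as in Lemma 2.3, define $p$ by

$$-\dot p=A^\top p+\ell_x+K^\top\ell_u,\qquad p(T)=0 .$$

The source term is bounded by $C(|x|+|u|+|u|^2)$. By (4), $p$ is bounded in $L^2\cap L^\infty$, and $\dot p$ is bounded in $L^1+L^2$. So the derivative of $\hat u=U(x,p)$ is bounded in $L^1+L^2$. Summing over the sampling intervals gives $\|\hat u-\pi\hat u\|\le C\sqrt h$.

Put $e=H_u(x,u,p)=R(x)(u-\hat u)$, which is bounded in $L^2$. If $\xi$ is the state variation caused by $w\in\mathcal U_N$, integration by parts gives

$$\langle\nabla\Phi_N,w\rangle=\langle e,\ w+K(\pi\xi-\xi)\rangle .$$

As $\|\pi\xi-\xi\|\le hM\|w\|$, we get $|\langle e,w\rangle|\le C\vartheta\|w\|$. The choice $w=u-\pi\hat u$ yields

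$$2\gamma\|u-\hat u\|^2\le\langle e,w\rangle+\langle e,\pi\hat u-\hat u\rangle\le C\vartheta\big(\|u-\hat u\|+\vartheta\big).$$

Hence $\|u-\hat u\|+\|e\|\le C\vartheta$.

*Step 2: comparison with an exact extremal.* The adjoint equation reads $-\dot p=H_x(x,u,p)+K^\top e$. On $[0,\tau+1]$, the pair $(x,p)$ therefore solves the analytic system

$$\dot x=f(x,U(x,p)),\qquad-\dot p=H_x(x,U(x,p),p) \tag{8}$$

up to an error of $L^1$ norm at most $C\vartheta$. By Gronwall's lemma, the exact solution starting at $z=(y,p(0))$ exists on this interval and stays within $C\vartheta$ of $(x,p)$. In particular, it stays in a fixed compact set $Y\subset X\times\mathbb R^{n_x}$. Its control $\varphi(\cdot,z)$ satisfies

$$\|u-\varphi(\cdot,z)\|_{L^2(0,\tau+1)}\le C\vartheta .$$

The same holds for the second plan, with an initial value $\tilde z$.

*Step 3: continuation.* The set $Z$ of initial values whose solution of (8) stays in $Y$ on $[0,\tau+1]$ is compact. Apply Lemma 3.1 on $Z\times Z$ to $D=\varphi(t,z)-\varphi(t,\tilde z)$. Since $u=\tilde u$ on $[0,t_0)$, we have $\|D\|_{L^2(0,t_0)}\le C\vartheta$. Thus

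$$\|u-\tilde u\|_{L^2(0,\tau+1)}\le Ct_0^{-\nu}\vartheta .$$

By Gronwall's lemma, the same bound holds on $[0,\tau+1]$ for $\max|x-\tilde x|$, and hence for the $L^2$ norm of $v-\tilde v$.

*Step 4: the tails.* Let $(y',v')$ and $(\tilde y',\tilde v')$ be the tails from a sampling instant in $[\tau,\tau+1]$. They lie in $B_0$. Strong convexity on $B_0$ gives $c_0\|v'-\tilde v'\|\le\vartheta+C|y'-\tilde y'|$. Together with Step 3 this proves (7). ∎

As a first consequence, approximate second order *necessary* conditions for a plan imply positive definiteness of the Hessian for its tails.

**Theorem 3.3.** For $b,\tau\ge1$ there are $c,\nu>0$ such that the following holds for $t_0\in(0,1]$ and $\lambda=c\,t_0^{2\nu}$. Let $h\le\lambda^2$ and $\tau+2\le T<\infty$. Suppose a plan of cost at most $b$ satisfies

$$\Theta(\tau)\le2\sigma,\qquad\|\nabla\Phi_N\|\le\lambda,\qquad\nabla^2\Phi_N\succeq-\lambda .$$

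Then $\langle w,\nabla^2\Phi_N\,w\rangle\ge\lambda\|w\|^2$ for all $w\in\mathcal U_N$ that vanish on $[0,t_0)$.

**Proof:** Take $\Lambda$ and $M$ for the cost level $b+1$, and set

$$\rho=\frac1{4M\Lambda},\qquad\lambda=\frac1{64M\Lambda^2}.$$

Let $\|w\|=1$ and $Q=\nabla^2\Phi_N(y,v)$. After enlarging $C_2\ge1$, Lemma 2.3 ensures that $(y,v+\rho w)$ has cost at most $b+1$ and $\Theta(\tau)\le3\sigma$. Applying (7) to $v$ and $v+\rho w$ gives

$$\rho\le\Lambda\big(3\lambda+M\rho^2+\rho\|Qw\|\big)\le\tfrac12\rho+\Lambda\rho\|Qw\| .$$

So $\|Qw\|\ge1/(2\Lambda)$, and hence $\|(Q+\lambda)w\|\ge1/(4\Lambda)$. Since $0\preceq Q+\lambda\preceq2M$,

$$\langle w,(Q+\lambda)w\rangle\ge\frac{\|(Q+\lambda)w\|^2}{2M}\ge2\lambda .\qquad∎$$

We turn to global minimizers. Fix $b\ge1$ and $t_0\in(0,1]$, and put $r=\lceil t_0/h\rceil$. For $\eta>0$, let $\mathbb A$ be the set of states that are *reached nearly optimally*. Precisely, $y\in\mathbb A$ if some undisturbed trajectory of $r$ steps leads from a state $y'$ to $y$ at a cost $J'$ with

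$$J'+V_N(y)\le\min\{b,\ V_{N+r}(y')+\eta\}. \tag{9}$$

**Theorem 3.4.** Given $b$ and $t_0$, there are $\eta,\lambda,c,h_0,T_0>0$ such that the following holds for $h\le h_0$, $T_0\le T<\infty$ and every $y\in\mathbb A$.

(a) $\Phi_N(y,\cdot)$ has a unique global minimizer $v^\star$, and $\nabla^2\Phi_N(y,v^\star)\succeq\lambda$.

(b) Every $\eta$-optimal plan from $y$ lies in the ball $\|v-v^\star\|\le\lambda/(2M)$. On this ball, $\nabla^2\Phi_N(\bar y,\cdot)\succeq\lambda/4$ whenever $|\bar y-y|\le\lambda/(4M)$.

(c) The corresponding control $u^\star$ satisfies
$$J_N(y,u)\ge V_N(y)+c\,\|u-u^\star\|^2\qquad\text{for all }u\in\mathcal U_N .$$

(d) The NMPC feedback $\mu_N$, the first value of the optimal control, is single-valued and analytic near $y$.

The constants $\eta$, $c$ and $h_0$ can be chosen proportional to a fixed power of $t_0$.

**Proof:** Let $v^\star$ be any minimizer and $v$ any $\eta$-optimal plan from $y$. Prepend the trajectory from (9) to both. This gives two $2\eta$-optimal plans of horizon $N+r$ and cost at most $b+1$, which agree on $[0,t_0)$.

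By Lemma 2.4(b), both satisfy $\Theta(\tau)\le2\sigma$ for small $\eta$ and some $\tau$ depending only on $b$. Put $T_0=\tau+2$, and take $\lambda$, $\Lambda$ and $M$ from the proof of Theorem 3.3 for $b+1$ and $\tau$. Choose $\eta$ and $h_0$ as small multiples of $\lambda^3$.

By (6), Theorem 3.3 applies and gives $\nabla^2\Phi_N(y,v^\star)\succeq\lambda$. By (6) and (7), and since $\Lambda$ is proportional to $\lambda^{-1/2}$,

$$\|v-v^\star\|\le C\Lambda\big(\sqrt\eta+\sqrt h\big)\le\lambda/(2M).$$

The bound on third derivatives now gives (b), and uniqueness follows.

For (c), let $s=J_N(y,u)-V_N(y)$. If $s\le\eta$, then (b) gives $s\ge\frac\lambda8\|v-v^\star\|^2$, while Lemma 2.3 gives $\|u-u^\star\|\le C\|v-v^\star\|$. If $s>\eta$, then

$$\gamma\|u-u^\star\|^2\le2(s+2b)\le2(1+2b/\eta)\,s .$$

For (d), let $\bar y$ be near $y$. By (5) and Lemma 2.3, every minimizer at $\bar y$ is $2M|\bar y-y|$-optimal at $y$. It therefore lies in the ball from (b) and is the only critical point there. The analytic implicit function theorem completes the proof. ∎

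Our main result is that the disturbed closed loop enters $\mathbb A$ and stays there. The accompanying stability estimate follows the relaxed Lyapunov argument of Grüne and Rantzer (2008).

**Theorem 3.5.** Let Assumption 2.1 hold, and let $a\ge1$ and $t_0\in(0,1]$. There are $\delta,h_0,T_0>0$ with the following property. Let $h\le h_0$ and $T_0\le T<\infty$, and let a closed loop (2) satisfy

$$V_N(x_0)\le a,\qquad\|\varepsilon\|_*+\|d\|_*\le\delta .$$

Then the conclusions (a)–(d) of Theorem 3.4, with $b=a+2$, hold at $x_n$ and at $y_n$ whenever $nh\ge t_0$. Moreover, for all $n$ and with $\alpha_N=1-Ce^{-2\kappa T}$,

$$V_N(y_{n+1})+\alpha_N\,\ell_h(x_n,u_n)\le V_N(x_n)+2\varepsilon_n, \tag{10}$$

$$c\,|x_n|^2\le V_N(x_n)\le e^{-cnh}V_N(x_0)+C\big(\|\varepsilon\|_*+\|d\|_*\big). \tag{11}$$

**Proof:** Suppose $V_N(x_n)\le a+1$. The control $u_n$, followed by an optimal continuation, forms an $\varepsilon_n$-optimal plan. By Lemma 2.4(b), its final state satisfies

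$$|x(T)|^2\le C\big(\varepsilon_n+e^{-2\kappa T}|x_n|^2\big)\le\rho_0^2 .$$

Extend this plan by one step and delete its first step. Lemma 2.4(c) gives

$$V_N(y_{n+1})\le V_N(x_n)+\varepsilon_n-\ell_h(x_n,u_n)+Ch\big(\varepsilon_n+e^{-2\kappa T}|x_n|^2\big).$$

By (3), $h|x_n|^2\le C\ell_h(x_n,u_n)$. For small $h$ this proves (10), and $\alpha_N\ge\frac12$ for large $T$.

Lemma 2.4(b) also gives $V_N(x_n)\le C|x_n|^2$. With (5) we obtain

$$V_N(x_{n+1})\le(1-ch)V_N(x_n)+2\varepsilon_n+M|d_n| .$$

Summation gives the upper bound in (11). For small $\delta$ this bound is at most $a+1$, which closes the induction. The lower bound is contained in (3).

Now let $n\ge r$ and $y\in\{x_n,y_n\}$. Sum (10) and (5) over the last $r$ steps, which last at most two time units. The cost of these steps is bounded, and

$$\sum_{j=n-r}^{n-1}\ell_h(x_j,u_j)+V_N(y)\le V_N(x_{n-r})+C\big(\delta+e^{-2\kappa T}\big).$$

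Integrate the undisturbed system *backwards* from $y$ with the controls $u_{n-r},\dots,u_{n-1}$. These controls are bounded in $L^2$, and the closed loop lies in $X_{a+2}$. By Gronwall's lemma, the backward trajectory stays within $C\delta$ of the closed loop. Its cost $J'$ thus exceeds the sum above by at most $C\delta$.

Its initial state $y'$ satisfies

$$V_N(x_{n-r})\le V_N(y')+C\delta\le V_{N+r}(y')+C\delta .$$

The first inequality follows from (5) if $V_N(y')\le a+2$, and is trivial otherwise. Hence (9) holds for small $\delta$ and large $T$, so $y\in\mathbb A$. ∎

The conclusions at time $n$ use only $\varepsilon_j$ and $d_j$ with $j<n$. The theorem can therefore be applied inductively.

**Remark 3.6.** Analyticity can be replaced by $C^\infty$ smoothness if the linearization along every solution of (8) is controllable on every interval. Only Step 3 of Proposition 3.2 changes. Consider two extremals with the same initial state whose controls differ by $\vartheta$ in $L^2(0,t_0)$. Their states then differ by $O(\vartheta)$ on this interval. The difference $\Delta p$ of their costates satisfies $\Delta\dot p+f_x^\top\Delta p=O(\vartheta)$ and $G^\top\Delta p=O(\vartheta)$ in $L^2(0,t_0)$. The controllability Gramian is uniformly positive definite on $Z$, so $|\Delta p(0)|\le C\vartheta$. Lipschitz dependence on initial values then replaces Lemma 3.1. All results persist, except for the power laws in $t_0$ and the analyticity of $\mu_N$.

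## 4. Sensitivity Theory

In the advanced step scheme, the problem is solved globally at the predicted state $y_n$. Once $x_n$ has been measured, one applies

$$u_n=\mu_N(y_n)+\mu_N'(y_n)\,(x_n-y_n). \tag{12}$$

For $nh<t_0$ the derivative need not exist. During this phase we choose any minimizer and replace $\mu_N'(y_n)$ by $K$. We set $y_0=x_0$.

**Corollary 4.1.** Let $a,t_0,h,T$ be as in Theorem 3.5, and let $V_N(x_0)\le a$. There are $\delta',C>0$, independent of $h$ and $N$, such that the following holds for $\|d\|_*\le\delta'$. The update (12) is well defined whenever $nh\ge t_0$, all conclusions of Theorem 3.5 hold, and

$$\varepsilon_n\le C\,|d_{n-1}|^4\qquad\text{for }nh\ge t_0 .$$

**Proof:** We have $\varepsilon_0=0$ and argue by induction. Let $v^\star$ be the chosen minimizer at $y_n$.

If $1\le n<r$, then $u_n$ is the first control of the plan $(x_n,v^\star)$. Hence $\varepsilon_n\le2M|d_{n-1}|$.

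If $n\ge r$, then $y_n\in\mathbb A$. The control (12) is the first control of the plan $(x_n,\bar v)$ with

$$\bar v=v^\star-(\nabla^2\Phi_N)^{-1}\,\partial_y\nabla\Phi_N\,d_{n-1},$$

where the derivatives are taken at $(y_n,v^\star)$. Taylor's formula gives $\|\nabla\Phi_N(x_n,\bar v)\|\le C|d_{n-1}|^2$. Both $\bar v$ and the global minimizer at $x_n$ lie in the ball of Theorem 3.4(b). By strong convexity on that ball, $(x_n,\bar v)$ is $C|d_{n-1}|^4$-optimal.

In both cases $\varepsilon_n\le C|d_{n-1}|$, so the hypothesis of Theorem 3.5 is maintained for small $\delta'$. ∎

Repeated global optimization is in fact unnecessary. We use a single shooting variant of the real-time iteration of Diehl et al. (2005).

**Algorithm 4.2.** Given a plan $(x_0,v^0)$, repeat for $n=0,1,\dots$:

1. Apply $u_n=Kx_n+v^n(0)$ and predict $y_{n+1}$.
2. Form $\hat v$ by deleting the first value of $v^n$ and appending $0$.
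3. Measure $x_{n+1}=y_{n+1}+d_n$. If $n+1<r$, set $v^{n+1}=\hat v$. Otherwise set
$$v^{n+1}=\hat v-(\nabla^2\Phi_N)^{-1}\big(\nabla\Phi_N+\partial_y\nabla\Phi_N\,d_n\big),$$
with all derivatives taken at $(y_{n+1},\hat v)$.

The new control is affine in the measurement, and its coefficients can be prepared in advance. The Newton step takes $O(N)$ operations, see Dunn and Bertsekas (1989).

**Theorem 4.3.** Let Assumption 2.1 hold, and let $a,\tau\ge1$ and $t_0\in(0,1]$. There are $\delta,h_0,\kappa,c,C>0$ with the following property. Let $h\le h_0$, $\theta:=e^{-\kappa T}\le h^2$, $\|d\|_*\le\delta$ and $\Phi_N(x_0,v^0)\le a$.

(a) Suppose the initial plan satisfies $\Theta(\tau)\le\sigma$, $\|\nabla\Phi_N\|\le\delta$ and $\nabla^2\Phi_N\succeq-\delta$. Then Algorithm 4.2 is well defined. For each $n\ge r$, the function $\Phi_N(x_n,\cdot)$ has a local minimizer $v^n_\star$ with Hessian at least $c$ such that $E_n=\|v^n-v_\star^n\|$ satisfies

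$$E_n\le\frac1{8C},\qquad E_{n+1}\le C\big(E_n+|d_n|+\theta\big)^2. \tag{13}$$

Moreover, $\limsup_{n\to\infty}|x_n|^2\le C(\|d\|_*+\theta)$.

(b) Suppose instead that the initial plan is $\delta$-optimal. Then the same conclusions hold, and $v_\star^n$ is the unique global minimizer for every $n\ge r$.

**Proof:** (a) *Step 1: a decay estimate.* Consider a plan with cost at most $a+2$, with $\Theta(\tau)\le3\sigma$ and with gradient norm $g$. By Lemma 2.4(a), its tail from a sampling instant in $[\tau,\tau+1]$ is $g^2/(2c_0)$-optimal. Lemma 2.4(b) therefore gives

$$\Theta(t)+|x(t)|^2\le C\big(g^2+e^{-2\kappa t}\big). \tag{14}$$

*Step 2: reference plans.* Extend $(x_n,v^n)$ by zero to the infinite horizon. Let $z^n=(x,v)\in H^1(0,\infty)\times L^2(0,\infty)$ consist of the resulting trajectory and parameter. Let $S$ be the left shift by $h$, which has norm at most one. We identify such a pair with the plan given by its first $N$ steps.

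By (14), the initial plan has $|x(T)|\le C(\delta+\theta)$. By Lemma 2.4(c), its extension to any horizon $N+n$ satisfies the hypotheses of Theorem 3.3 with $b=a+1$. Hence $S^nz^0$ has cost at most $a+1$, satisfies $\Theta(\tau)\le2\sigma$, and has gradient norm at most $C(\delta+\theta)$. For $n\ge r$ its Hessian is at least $\lambda$. Decreasing $\lambda$ if necessary, the zero plan has the same properties.

By Lemma 2.3 there is $\rho>0$ such that all plans within distance $\rho$ of these reference plans satisfy the hypotheses of Step 1. Their Hessians are at least $\lambda/2$, except possibly near $S^nz^0$ with $n<r$. We also require that plans within $\rho$ of zero cost at most $3\sigma$.

*Step 3: one iteration.* Put $g_n=\|\nabla\Phi_N(x_n,v^n)\|$. For $n+1<r$, Lemma 2.3 with $T=\infty$ gives $\|z^{n+1}-Sz^n\|\le C|d_n|$. Thus for $n<r$,

$$\|z^n-S^nz^0\|\le C\delta,\qquad g_n\le C(\delta+\theta).$$

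Now let $n+1\ge r$. Suppose that $g_n$ is small and that $z^n$ lies within $\rho$ of $S^nz^0$ or of zero. Then $Sz^n$, which represents $(y_{n+1},\hat v)$, has Hessian at least $\lambda/2$. By (14) and Lemma 2.4(c), its gradient norm is at most $C(g_n+\theta)$. The Newton step therefore exists, and Lemma 2.3 yields

$$\|z^{n+1}-Sz^n\|\le C(g_n+|d_n|+\theta),\qquad g_{n+1}\le C(g_n+|d_n|+\theta)^2. \tag{15}$$

As long as (15) applies, and for small $\delta$ and $h$, induction gives

$$g_n\le C(\delta+\theta),\qquad g_{n+1}\le\tfrac12(g_n+|d_n|+\theta). \tag{16}$$

Summing these estimates and using $\theta\le h^2$, we find for any $L\in\mathbb N$

$$\|z^n-S^{n-j}z^j\|\le C(1+Lh)(\delta+h)\qquad\text{if }0\le n-j\le L. \tag{17}$$

*Step 4: all times.* Let $L=\lceil\tau'/h\rceil$ with $\tau'\ge1$. By (3), (14) and Lemma 2.4(c),

$$\|S^Lz^j\|\le C\big(g_j+e^{-\kappa\tau'}+\theta\big).$$

Choose first $\tau'$ large, and then $\delta$ and $h_0$ small, so that this bound and the right side of (17) are at most $\rho/2$. For $n\le L$, take $j=0$ in (17) to see that $z^n$ is within $\rho$ of $S^nz^0$. For $n\ge L$, take $j=n-L$ to see that $z^n$ is within $\rho$ of zero. By induction, Step 3 applies at all times.

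*Step 5: conclusions.* For $n\ge r$, the Hessian of $\Phi_N(x_n,\cdot)$ is at least $\lambda/4$ on a ball of fixed radius around $v^n$. As $g_n$ is small, this ball contains exactly one critical point $v_\star^n$, and $cg_n\le E_n\le Cg_n$. So (13) follows from (15) and (16).

For $n\ge L$ the plan costs at most $3\sigma$. By Lemma 2.4(a), $v^n_\star$ is then the unique global minimizer and $\varepsilon_n\le Cg_n^2$. By (16), $g_{n+1}^2\le\frac12g_n^2+|d_n|^2+\theta^2$. Hence the sums of $\varepsilon_n$ over unit time intervals are eventually at most $C(\|d\|_*+\theta)$. Applying (11) from a late initial time proves the last claim.

(b) Enlarge $\tau$ if necessary. By Lemma 2.4(b) and (6), the hypotheses of (a) hold with $C\delta^{1/3}$ in place of $\delta$. It remains to prove global optimality for $r\le n\le L$.

The extension of the initial plan to horizon $N+n$ is $C(\delta+\theta)$-optimal, by Lemma 2.4(b), (c) and $V_N\le V_{N+n}$. So are its tails. Let $\bar y$ be its state at time $nh$. The tail from time $(n-r)h$ shows that $\bar y\in\mathbb A$, with $b=a+1$.

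By (16) and (17), $(x_n,v_\star^n)$ is as close as we wish to the tail from time $nh$ when $\delta$ and $h_0$ are small. Hence $v^n_\star$ is $\eta$-optimal at $\bar y$. By (5) and Lemma 2.3, so is every global minimizer at $x_n$. All of them lie in the ball of Theorem 3.4(b), on which $\Phi_N(x_n,\cdot)$ is strictly convex. They therefore coincide. ∎

**Remark 4.4.** The initial global solve can be replaced by a table. Take $\delta$ from Theorem 4.3 for the level $a+1$, and store minimizers on a maximal $\delta/(2M)$-separated subset of $\{V_N\le a\}\subset X_a$. For any initial state in this set, the nearest entry is $\delta$-optimal by Lemma 2.3. The number of entries is bounded independently of $h$ and $N$, although it may be exponential in the state dimension.

## 5. Examples

**Regularity fails on sublevel sets.** Let $g(x)=|x-(2,0)|^2-1$ and $X=\{g>0\}\subset\mathbb R^2$, and consider

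$$\dot x=u,\qquad\ell(x,u)=|u|^2+|x|^2\big(1+g(x)^{-2}\big).$$

Assumption 2.1 holds. In Remark 2.2 take $\beta=|x|^2-\chi\ln g$, where the compactly supported cutoff $\chi$ equals one near the obstacle and vanishes near the origin.

From $y=(4,0)$, a polygonal path around the obstacle shows that $V_N(y)\le a$ for some $a$ independent of $h$ and $N$. A trajectory that stays on the horizontal axis costs at least $9T$. For $T>a/9$, every minimizer therefore leaves the axis, and its mirror image is another minimizer. Thus uniqueness on $\{V_N\le a\}$ fails for every long horizon, and the initial phase in Theorem 3.5 cannot be omitted. By that theorem, the closed loop nevertheless meets no such tie after time $t_0$.

**Smoothness is not enough.** Add a clock to this example:

$$\dot\zeta=-\zeta,\qquad\dot x=\omega(\zeta)u,$$

with stage cost $\ell+\zeta^2$. Here $\omega\in C^\infty(\mathbb R,[0,1])$ equals $1$ for $\zeta\le\frac12$ and $0$ for $\zeta\ge1$. Every part of Assumption 2.1 except analyticity holds.

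Start at $x=(4,0)$ and $\zeta=3$. The optimal cost is again bounded uniformly in $h$ and $N$, but $x$ cannot move before time $\ln3>1$. For long horizons, the symmetry argument gives two minimizers at every state visited until then. The conclusion of Theorem 3.5 thus fails for every $t_0\le1$, even without disturbances.

**A halfcar.** The halfcar of Pannek and Gerdts (2012) fits our setting after the following modifications.

- The damper coefficients, rescaled to $k_i\in(-1,1)$, become states, and their rates become inputs.
- The previewed road is the output of a stable linear system.
- All mechanical variables are measured from the static equilibrium.
- The term $\gamma\big(|x|^2+|u|^2+\sum_ik_i^2/(1-k_i^2)^2\big)$ is added to the cost, with any $\gamma>0$.

The dynamics are analytic. The chassis jerk is affine in the rates, so the cost has the form (1). The linearized mechanical part has positive definite stiffness and damping, and the $k_i$ are actuated directly, which gives stabilizability. Remark 2.2 applies with $\beta=|x|^2-\sum_i\ln(1-k_i^2)$.

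The linearization is not controllable, since a damper has no effect at rest and the road cannot be influenced. Remark 3.6 therefore does not apply, and this example relies on the analytic argument.

## 6. Conclusions and Outlook

For the analytic set-point problems of Assumption 2.1, uniqueness and nondegeneracy of the NMPC solution need not be assumed. Under fast sampling, a long horizon and small errors, they hold along the closed loop after an arbitrarily short time. In this setting, sensitivity updates and real-time iterations track the global minimizer with constants independent of the horizon and the sampling period.

Three restrictions remain. The constants in Lemma 3.1 are not explicit. Hard constraints are excluded, because saturated extremals are not analytic. Large persistent previewed disturbances are excluded as well, because Proposition 3.2 needs plans that settle near the equilibrium. For hard input bounds, a natural next step is to combine Remark 3.6 with the Gramian of the unsaturated inputs.
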